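# HIDDEN MASS AND THE LIMITS OF VARIANCE CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How small can a guaranteed bound on the error of a Gaussian approximation $Q$ be, if the target is examined only where $Q$ has its mass? We answer this for large products of any log-concave target with bounded Hessian that is either strongly log-concave or exactly fitted by $Q$. Such a product has *twins*: targets with the same curvature margin that coincide with it outside a set of exponentially small $Q$-probability. Their largest error per factor is an explicit optimal-transport functional. This gives lower bounds for recent certificates based on the variance of the log density ratio $g$, and we prove corresponding upper bounds for targets whose Hessian grows at most polynomially. With curvature margin $0<\kappa<1$, the optimal dimension-free weight of Hermite degree $k$ is exactly $k/[2(k-1+\kappa)]$, if a remainder cubic in $\nabla^2g$ is allowed. At an exact full-covariance variational fit of a log-concave target, the optimal coefficient with such a remainder is $3/4$. Without a remainder, the best constant in $\mathrm{KL}(Q\|P)\le c\,\mathrm{Var}_Q(g)$ at such a fit lies between $0.932$ and $1.089$; the known bound was $3/2$. Its exact value remains open.

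## 1 INTRODUCTION

Gaussian variational inference (VI) returns an approximation $Q$ of a target $P$ and an evidence lower bound (ELBO). The amount by which that bound misses the log normalizer is $\mathrm{KL}(Q\|P)$. A *certificate* bounds this gap from above without using the normalizer.

Anonymous (2027), called SVC below, obtains certificates from the variance of the log density ratio $g$. If the target has relative curvature at least $\kappa$, then $\mathrm{KL}(Q\|P)\le \mathrm{Var}_Q(g)/(2\kappa)$, and this constant is sharp. A refinement assigns a weight to each Hermite degree of $g$; for $k\ge3$ the weight tends to $k/[2(k-2)]$ as $\kappa\downarrow0$. At an exact VI fit of a log-concave target this gives

$$\mathrm{KL}(Q\|P)\le \tfrac32\,\mathrm{Var}_Q(g),$$

with constant $1$ for even $g$. SVC leaves open whether these constants or the higher-degree weights are optimal. Small perturbations of a Gaussian show only that they are at least $1/2$.

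We identify a further obstruction, *hidden mass*. In high dimension, a convex potential can be lowered far from the typical set of $Q$ while staying convex and unchanged on that set. A variance computed under $Q$ barely moves, so a valid certificate must already pay for the added mass.

**Contributions.** The target classes are defined in Section 2.

- **The exact price of hidden mass** (Theorem 3.1). For products of a target with bounded Hessian, we construct twins and determine their largest asymptotic error per factor. No valid procedure that reads the target at subexponentially many samples from $Q$ can certify less.
- **Optimal Hermite weights** (Theorem 4.2). Allowing a remainder cubic in $\nabla^2g$, the weights $k/[2(k-1+\kappa)]$ are simultaneously valid, and none can be lowered.
- **The exact-VI constant is within 9% of one** (Theorem 4.3). It can be reduced from $3/2$ to $1.089$, but not to $0.932$. For even $g$ it lies between $0.772$ and $17/18$.

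## 2 Setup: target classes and the tangent relaxation

We work in whitened coordinates, with $Z\sim Q=N(0,I_d)$. The target is $P\propto e^{-U}$, and $g=|z|^2/2-U$. With $h$ denoting differential entropy, put

$$\mathrm{ELBO}(U)=h(Q)-\mathbb EU(Z),\qquad J(U)=\log\int e^{-U}-\mathrm{ELBO}(U)=\mathrm{KL}(Q\|P).$$

Write $F_k$ for the degree-$k$ Hermite component of a function $F$. Set $V_k=\mathrm{Var}_Q(g_k)$, $V=\sum_{k\ge1}V_k$ and $G=\nabla^2g$. For symmetric-matrix-valued $F$, let $\|F\|_p=(\mathbb E\operatorname{tr}|F(Z)|^p)^{1/p}$. The Mehler operator

$$O_tF(z)=\mathbb EF\big(tz+\sqrt{1-t^2}\,Z\big),\qquad |t|\le1,$$

multiplies $F_k$ by $t^k$.

**Target classes.** Our classes contain potentials in all dimensions. Each has a locally Lipschitz gradient and an almost-everywhere Hessian of at most polynomial growth.

- For $0<\kappa<1$, the class $\mathcal C_\kappa$ requires $\nabla^2U\succeq\kappa I$.
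- The class $\mathcal C_0$ requires convexity and exact VI stationarity: $\mathbb E\nabla U(Z)=0$ and $\mathbb E\nabla^2U(Z)=I$, or equivalently $g_1=g_2=0$. For $\kappa=0$, degrees $k$ start at $3$.

The class $\mathcal C_0$ contains the targets of SVC's Corollary 3.4. Its members are normalizable: otherwise $\partial_eU\le0$ everywhere for some direction $e$, which contradicts stationarity.

**The tangent relaxation.** Observing $U$ near $z$ shows that it lies above the paraboloid

$$\ell_z(y)=U(z)+\nabla U(z)\cdot(y-z)+\tfrac\kappa2|y-z|^2 .$$

The Gibbs principle states that $\log\int e^{-U}=\sup_\nu\{h(\nu)-\int U\,d\nu\}$, over laws with finite entropy and second moment. Replacing $U$ by these paraboloids gives

$$J^*_\kappa(U)=\sup_\nu\Big\{h(\nu)-\max_{Z\sim Q,\;Y\sim\nu}\mathbb E\,\ell_Z(Y)\Big\}-\mathrm{ELBO}(U)\;\ge\;J(U), \tag{1}$$

where the maximum is over couplings. The upper bounds of Section 4 show that $J^*_\kappa$ is finite on $\mathcal C_\kappa$.

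## 3 TWINS AND THE SMALLEST CERTIFICATE

For a function $F$ on $\mathbb R^d$, write $F^{\oplus N}(z)=\sum_{i\le N}F(z_i)$. Probabilities below refer to $Q^{\otimes N}$.

**Theorem 3.1 (Twins attain the relaxation).** *Let $0\le\kappa<1$, and let $U\in\mathcal C_\kappa$ have bounded Hessian.*

*(a) For each $\varepsilon>0$ there are $c,L>0$ such that, for all large $N$, some potential $\widetilde U$ with $\kappa I\preceq\nabla^2\widetilde U\preceq LI$ equals $U^{\oplus N}$ on an open set of probability at least $1-e^{-cN}$ and satisfies*

$$J(\widetilde U)\ge N\big(J^*_\kappa(U)-\varepsilon\big).$$

*(b) Suppose $\widetilde U-\kappa|\cdot|^2/2$ is finite and convex, and $\widetilde U=U^{\oplus N}$ with probability at least $1-e^{-\sqrt N}$. Then, uniformly over such $\widetilde U$,*

$$\log\int e^{-\widetilde U}\le \mathrm{ELBO}(U^{\oplus N})+NJ^*_\kappa(U)+o(1).$$

**Why a twin exists.** Take $\kappa=0$ and a second convex function $v$. It need not lie above any particular tangent plane of $U$. Suppose only that its minimal height above the tangent plane at $Z$ is positive *on average*. In a large product these heights add, so $v^{\oplus N}$ lies above all but an exponentially small fraction of the tangent planes of $U^{\oplus N}$. The convex envelope of $\min\{U^{\oplus N},v^{\oplus N}\}$ therefore looks like $U^{\oplus N}$ under the Gaussian, yet has at least the normalizer of $v^{\oplus N}$. Kantorovich duality selects the best $v$. Appendix A gives the proof.

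**Consequence for sampling.** Consider a procedure that draws at most $e^{cN/2}$ points from $Q^{\otimes N}$ and reads the potential and any of its derivatives there. With probability $1-o(1)$, it sees the same data for the product and the twin. Suppose its bound is valid with probability $0.95$ for every target with $\nabla^2U\succeq\kappa I$. Then on the product it must report at least $N(J^*_\kappa-\varepsilon)$ with probability at least $0.95-o(1)$, although the true error is $NJ$.

The same obstruction applies to population inequalities.

**Corollary 3.2 (Certificates must bound the relaxation).** *Let $(a_k)$ be bounded and nonnegative, and let $0\le C<\infty$. Suppose that*

$$J(U)\le\sum_k a_kV_k+C\|G\|_3^3 \tag{2}$$

*for every smooth $U\in\mathcal C_\kappa$ with bounded Hessian, in every dimension. Then (2) holds with $J^*_\kappa(U)$ on the left for every $U\in\mathcal C_\kappa$ with bounded Hessian.*

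## 4 HOW FAR THE VARIANCE CERTIFICATES CAN BE IMPROVED

### 4.1 THE OPTIMAL DEGREE WEIGHTS

Our upper bounds come from using the Brenier coupling in (1). Define

$$M=\int_0^1t^\kappa\,O_tG\,dt,\qquad \psi(m)=-\log(1-m)-m-\frac{m^2}2,\qquad a_k^*=\frac{k}{2(k-1+\kappa)}.$$

**Proposition 4.1 (Log-determinant certificate).** *For $0\le\kappa<1$ and $U\in\mathcal C_\kappa$, we have $M\prec I$ and*

$$J(U)\le J^*_\kappa(U)\le\sum_k a_k^*V_k+\mathbb E\operatorname{tr}\psi(M). \tag{3}$$

**Theorem 4.2 (Optimal weights with a cubic remainder).** *For $0\le\kappa<1$ and $U\in\mathcal C_\kappa$,*

$$J(U)\le\sum_k\frac{k}{2(k-1+\kappa)}V_k+C_\kappa\|G\|_3^3, \tag{4}$$

*where $C_\kappa=1/(6\kappa)$ for $\kappa>0$ and $C_0=9/25$. Conversely, any weights satisfying the hypothesis of Corollary 3.2, with any finite $C$, obey $a_k\ge a_k^*$ for every $k$.*

Both results are proved in Appendix B. At an exact VI fit, (4) gives

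$$\mathrm{KL}(Q\|P)\le\tfrac34\,\mathrm{Var}_Q(g)+\tfrac9{25}\,\mathbb E\operatorname{tr}|\nabla^2g|^3,$$

and no increase of the second coefficient permits a decrease of the first.

### 4.2 THE CONSTANT AT AN EXACT VI FIT

Let $c_*$ be the least constant such that $J\le c_*V$ on $\mathcal C_0$. Let $c_{\rm even}$ be the corresponding constant for even potentials.

**Theorem 4.3 (Exact Gaussian VI).**

$$0.9329\ldots=\frac{(\pi+2)^2\big(1-4\log\frac{2\pi}{\pi+2}\big)}{3(\pi^2-8)}\;\le\;c_*\;\le\;8\sqrt2\log(1+\sqrt2)-\frac{533}{60}=1.0882\ldots$$

*and $4\log2-2\le c_{\rm even}\le17/18$. The lower bounds already hold among smooth potentials with bounded Hessian.*

**Why $3/2$ can be lowered.** The remainder in (3) is large only when $I-M$ has small eigenvalues. Convexity bounds $I-M$ from below by a family of linear filters of $G$, and only the positive parts of those filters matter. The degree-three component of $g$, which sets SVC's constant, has an odd Hessian, so half of its energy lies in the negative part. Appendix C extends this observation to mixtures of degrees.

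## 5 What a certificate must pay for: three examples

In dimension one, $U'(z)-\kappa z$ is nondecreasing, so the increasing coupling attains the maximum in (1). Hence every increasing $C^1$ map $T\in L^2(Q)$ with $\log T'\in L^1(Q)$ gives

$$J^*_\kappa(U)\ge\mathbb E\Big[\log T'(Z)-U'(Z)\big(T(Z)-Z\big)-\tfrac\kappa2\big(T(Z)-Z\big)^2\Big]. \tag{5}$$

**A nearly Gaussian target.** Let $g$ be a small multiple of a smoothly truncated third Hermite polynomial, adjusted to be stationary. Its true error is about $V/2$, and SVC certifies $3V/2$. Its relaxation $J^*_0$ is about $3V/4$ (Appendix B.2). Thus a factor of $3/2$ over the true error is unavoidable even for products of arbitrarily accurate fits.

**A half-Gaussian joined to an exponential.** Let

$$U(z)=\beta\Big(\tfrac12z_+^2+\sqrt{2/\pi}\;(-z)_+\Big),\qquad\beta=\frac{2\pi}{\pi+2}. \tag{6}$$

The standard Gaussian is its exact VI fit, and $J/V\approx0.855$. After the corner is smoothed, twins raise this ratio to the lower bound $0.9329\ldots$ (Appendix D). In particular, the remainder in (4) cannot be dropped at $\kappa=0$.

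**A Euclidean cone.** The even potential $U(z)=d\,|z|/\mathbb E|Z|$ is exactly fitted by $Q$. Its ratio $J/V$ tends to $4\log2-2=0.7725\ldots$ as $d\to\infty$ (Appendix D).

## 6 Related work

**Variance certificates.** SVC is the closest work, and it supplies the setting, the Hermite decomposition and the bounds that we improve. Its proof uses a Brownian coupling. For concave $g$, the bound $J\le V/2$ is due to Chen (2026), following Paouris & Valettas (2018); Fernández-Unzueta et al. (2025) develop that case further. The cancellation $g_1=g_2=0$ is used by Katsevich & Rigollet (2024).

**Transport and moment measures.** For $\kappa=0$, the supremum in (1) is, up to a constant, Santambrogio's (2016) variational problem for the moment measures of Cordero-Erausquin & Klartag (2015), applied to the law of $\nabla U(Z)$. The functional is therefore known; our contribution is its identification as the limit of certification. Proving Gaussian inequalities with the Brenier map follows Cordero-Erausquin (2002). Fathi et al. (2016) retain the log-determinant remainder, and Zhang (2026) combines it with a Hermite gap to study the entropy of the score. Lower bounds from indistinguishable convex bodies are classical in volume computation (Bárány & Füredi, 1987).

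## 7 Limitations and conclusion

**Limitations.** We do not determine $c_*$ or decide whether $c_*\le1$. Theorem 3.1 concerns product targets, and its Hessian bound $L$ may depend on $\varepsilon$. The twins have errors proportional to the dimension, so they do not exclude better nonlinear bounds at small total variance. Methods that query the target away from $Q$, or exploit model structure, can avoid them.

**Conclusion.** A certificate computed under $Q$ must cover every convex potential that looks the same there. For products, (1) is the exact cost of this requirement. It determines the optimal Hermite weights up to a cubic remainder and places the exact-VI constant within 9% of one.

## A THE TWIN THEOREM

Put $u=U-\kappa|\cdot|^2/2$, and let a star on a function denote its Legendre transform. Then

$$\ell_z(y)=\nabla u(z)\cdot y-u^*(\nabla u(z))+\tfrac\kappa2|y|^2. \tag{7}$$

Constants in this appendix do not depend on $N$.

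### A.1 CONSTRUCTION

*Proof of Theorem 3.1(a).* Choose a nearly optimal $\nu$ in (1). Both $\nu$ and the law of $\nabla u(Z)$ have finite second moments. Kantorovich duality (Villani, 2003, Chapter 2) gives a proper lower semicontinuous convex $v$ with

$$\max\mathbb E[\nabla u(Z)\cdot Y]=\int v\,d\nu+\mathbb Ev^*(\nabla u(Z)).$$

Replace $v$ by $(v^*+\frac\delta2|\cdot|^2)^*+\frac\delta2|\cdot|^2$. This raises each of $v,v^*$ by at most $\frac\delta2|\cdot|^2$, and ensures $\delta I\preceq\nabla^2v\preceq(\delta+\delta^{-1})I$. Set

$$\xi(z)=(v^*-u^*)(\nabla u(z)),\qquad b=\mathbb E\xi(Z)+\varepsilon/3 .$$

By (7), we can choose $\nu$ and then $\delta$ so that

$$h(\nu)-\int\big(v+\tfrac\kappa2|\cdot|^2\big)d\nu-b\;\ge\;\mathrm{ELBO}(U)+J^*_\kappa(U)-\tfrac{2\varepsilon}3. \tag{8}$$

Define

$$w=\Big(\max\big\{(u^*)^{\oplus N},\,(v^*)^{\oplus N}-Nb\big\}\Big)^*,\qquad \widetilde U=w+\tfrac\kappa2|\cdot|^2 .$$

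Then $w\le u^{\oplus N}$ and $w\le v^{\oplus N}+Nb$. If $L_0$ bounds the Hessians of $u$ and $v$, both functions in the maximum are $1/L_0$-strongly convex. So is their maximum, and hence $0\preceq\nabla^2w\preceq L_0I$.

The function $\xi$ is continuous with at most quadratic growth. By Chernoff's bound, the open set $\Omega=\{\xi^{\oplus N}<Nb\}$ has probability at least $1-e^{-cN}$. For $z\in\Omega$ and $p=\nabla u^{\oplus N}(z)$, the first function attains the maximum at $p$. Therefore

$$w(z)\ge p\cdot z-(u^*)^{\oplus N}(p)=u^{\oplus N}(z),$$

and $\widetilde U=U^{\oplus N}$ on $\Omega$.

The difference $\Delta=U^{\oplus N}-\widetilde U$ has an $L_0$-Lipschitz gradient. It vanishes on $\Omega$, which for large $N$ contains a point with $|z|^2\le2Nd$. Thus $\Delta$, $\nabla\Delta$ and $\nabla^2\Delta$ are bounded by a polynomial in $N$ times $(1+|z|^2)\mathbf 1_{\Omega^c}$. By Cauchy–Schwarz,

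$$\Delta,\ \nabla\Delta,\ \nabla^2\Delta\ \text{ are exponentially small in each }L^p(Q^{\otimes N}),\ p<\infty. \tag{9}$$

Finally, the Gibbs principle with $\nu^{\otimes N}$, the bound $w\le v^{\oplus N}+Nb$, and (8) give

$$J(\widetilde U)\ge N\big(J^*_\kappa(U)-\tfrac{2\varepsilon}3\big)-\mathbb E\Delta .$$

Apply (9). Normalizability of $\widetilde U$ follows from part (b). □

*Proof of Corollary 3.2.* First, (2) extends to all members of $\mathcal C_\kappa$ with bounded Hessian. Replacing $g$ by $O_tg$, $0<t<1$, gives a smooth member of the class and does not increase the right side. Fatou's lemma handles the left side as $t\uparrow1$.

For $\kappa>0$, apply (2) to the twin. Its right side is additive over products, and (9) changes it by $o(1)$. Divide by $N$, let $N\to\infty$, and then let $\varepsilon\downarrow0$.

For $\kappa=0$ we must also restore stationarity. By (9), the quantities $a=\mathbb E\nabla\widetilde U$, $\Gamma=\mathbb E\nabla^2\widetilde U-I$ and $\eta=\|\Gamma\|_{\rm op}$ are exponentially small. The potential

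$$\frac{\widetilde U(z)-a\cdot z+\frac12z^\top(\eta I-\Gamma)z}{1+\eta}$$

lies in $\mathcal C_0$, has bounded Hessian, and still satisfies (9). It differs from $\widetilde U$ by at most $e^{-c'N}(1+|z|^2)$. The lower bound on $J$ used only integrals of the potential against $\nu^{\otimes N}$ and $Q^{\otimes N}$, so it changes by $o(1)$. The same argument now applies. □

### A.2 NO TWIN DOES BETTER

*Proof of Theorem 3.1(b).* The two gradients agree almost everywhere on the agreement set. After deleting a null set, we obtain $\Omega$ such that

$$\widetilde U(y)\ge\ell^N_z(y):=\sum_i\ell_{z_i}(y_i)\qquad\text{for all }z\in\Omega\text{ and all }y.$$

We first show that, for large $N$,

$$\widetilde U(y)\ge c|y|-CN. \tag{10}$$

The set $\Omega'=\Omega\cap\{|z|^2\le2Nd\}$ has probability tending to one. On it, both $\sum_i|\nabla u(z_i)|^2$ and $\sum_iu^*(\nabla u(z_i))$ are $O(N)$. For $\kappa>0$, any $z\in\Omega'$ gives (10) by (7).

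For $\kappa=0$, fix a unit vector $e$. The variable $e\cdot\nabla U^{\oplus N}(Z)$ is centered. Its covariance with $e\cdot Z$ is one, so its variance is at least one. It is a uniformly Lipschitz function of $Z$, so its fourth moment is bounded. It therefore exceeds some $c>0$ with probability at least $c$, uniformly in $e$ and $N$. Choosing $z\in\Omega'$ in this event, with $e=y/|y|$, proves (10).

Since $J\le J^*_\kappa$, we may assume $\int e^{-\widetilde U}\ge(\int e^{-U})^N$. Let $Y$ have density proportional to $e^{-\widetilde U}$. By (10), $\mathbb Ee^{c|Y|/2}\le e^{CN\log N}$, so $\mathbb E|Y|^4$ is bounded by a polynomial in $N$.

Given $Y_{<i}$, couple the conditional law of $Y_i$ to $Q$ optimally in (1), using fresh randomness to draw $Z_i$. The couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Given $(Y_{<i},Z_{<i})$, the variable $Z_i$ has law $Q$, so $Z\sim Q^{\otimes N}$. The entropy chain rule and (1) give

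$$h(Y)-\mathbb E\ell^N_Z(Y)\le N\big(\mathrm{ELBO}(U)+J^*_\kappa(U)\big).$$

On the other hand, (10) gives

$$\log\int e^{-\widetilde U}=h(Y)-\mathbb E\widetilde U(Y)\le h(Y)-\mathbb E\ell_Z^N(Y)+\mathbb E\big[\mathbf 1_{Z\notin\Omega}\,(\ell^N_Z(Y)+CN)\big].$$

By Cauchy–Schwarz, the last term is at most $e^{-\sqrt N/2}$ times a polynomial in $N$. □

## B THE TRANSPORT BOUND AND THE OPTIMAL WEIGHTS

### B.1 THE LOG-DETERMINANT CERTIFICATE

*Proof of Proposition 4.1.* Let $f=\sum_kg_k/(k-1+\kappa)$. Since $\nabla^2g_k$ has degree $k-2$, we have $M=\nabla^2f$. For $\kappa>0$, $M\preceq\frac{1-\kappa}{1+\kappa}I$. For $\kappa=0$, the matrices $I-O_tG(z)$ are positive semidefinite and tend to $I$ as $t\downarrow0$. In both cases $M\prec I$.

Fix $\nu$, and let $T$ be the Brenier map from $Q$ to $\nu$. Its distributional derivative is a positive semidefinite matrix-valued measure. The absolutely continuous part $D$ satisfies the change-of-variables formula (McCann, 1997), which gives

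$$h(\nu)-h(Q)=\mathbb E\log\det D.$$

For $0<t<1$, the map $T_t=O_tT$ is smooth and lies in $W^{1,2}(Q)$, and $\nabla T_t\succeq t\,O_tD$. By concavity of $\log\det$,

$$h(\nu)-h(Q)\le\mathbb E\log\det\nabla T_t-d\log t .$$

Put $\zeta=T_t-\mathrm{id}$ and $A=\nabla\zeta$. Gaussian integration by parts gives $\mathbb E[Z\cdot\zeta]=\mathbb E\operatorname{tr}A$. Because $\nabla g_k$ has degree $k-1$, it also gives

$$\mathbb E[\nabla g\cdot\zeta]=\kappa\,\mathbb E[\nabla f\cdot\zeta]+\mathbb E\operatorname{tr}(MA).$$

Consequently,

$$\begin{aligned}
\mathbb E\big[\log\det\nabla T_t-\ell_Z(T_t)+U\big]
&=\mathbb E\big[\log\det(I+A)-\operatorname{tr}((I-M)A)\big]+\kappa\,\mathbb E\big[\nabla f\cdot\zeta-\tfrac12|\zeta|^2\big]\\
&\le\mathbb E\big[-\operatorname{tr}M-\log\det(I-M)\big]+\tfrac\kappa2\,\mathbb E|\nabla f|^2 .
\end{aligned}$$

The inequality maximizes pointwise, at $I+A=(I-M)^{-1}$ and $\zeta=\nabla f$. As $t\uparrow1$, $T_t\to T$ in $L^2(Q)$. Using the coupling $Y=T(Z)$ in (1) shows that the last line bounds $J^*_\kappa$. It equals the right side of (3), because

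$$\tfrac\kappa2\mathbb E|\nabla f|^2+\tfrac12\|M\|_2^2=\sum_k\frac{\kappa k+k(k-1)}{2(k-1+\kappa)^2}V_k=\sum_ka_k^*V_k .\qquad\square$$

### B.2 THE REMAINDER AND SHARPNESS

*Proof of Theorem 4.2, inequality.* We have $\psi(m)\le m_+^3/[3(1-m)]$. For $\kappa>0$, combine this with $I-M\succeq\frac{2\kappa}{1+\kappa}I$ and $\|M\|_3\le\|G\|_3/(1+\kappa)$.

For $\kappa=0$, direct integration with $x=1-m>0$ gives

$$\psi(m)\le\int_0^1\frac{(s-x)_+^2}{s^3}\,ds=\frac{m_+^3}3+\int_0^1\frac{(s-x)_+^3}{s^4}\,ds, \tag{11}$$

with equality when $m\ge0$. Set $H_t=I-O_tG\succeq0$ and $S=I-M=\int_0^1H_t\,dt$. Then $sI-S\preceq\int_0^sO_tG\,dt$.

The operator $O_t-\mathbb E$ has norm at most $t$ for $\|\cdot\|_2$, and at most $2$ for the uniform operator norm. Riesz–Thorin interpolation holds for these matrix-valued spaces (Pisier & Xu, 2003). Since $\mathbb EG=0$, it gives $\|O_tG\|_3\le2^{1/3}t^{2/3}\|G\|_3$. Monotonicity of eigenvalues now yields

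$$\|(sI-S)_+\|_3^3\le\tfrac{54}{125}s^5\|G\|_3^3 .$$

By (11), $\mathbb E\operatorname{tr}\psi(M)\le\frac{54}{125}(\frac13+\frac12)\|G\|_3^3=\frac9{25}\|G\|_3^3$. □

*Proof of Theorem 4.2, sharpness.* Fix $k$ and put $\lambda=k-1+\kappa$. Approximate the normalized degree-$k$ Hermite polynomial in $W^{2,2}(Q)$ by smooth compactly supported functions $\chi$ on $\mathbb R$. When $\kappa=0$, subtract their components of degrees one and two.

For small $\epsilon$, the potential $U=z^2/2-\epsilon\chi$ belongs to $\mathcal C_\kappa$ and has bounded Hessian. Taking $T=z+\epsilon\chi'/\lambda$ in (5) gives

$$J^*_\kappa(U)\ge\epsilon^2\,\mathbb E\left[\frac{(\chi')^2}{\lambda}-\frac{\kappa(\chi')^2+(\chi'')^2}{2\lambda^2}\right]+O(\epsilon^3).$$

Apply Corollary 3.2, divide by $\epsilon^2$, and let $\epsilon\to0$; the cubic remainder disappears. Then let $\chi$ tend to the Hermite polynomial. We obtain

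$$a_k\ge\frac k\lambda-\frac{\kappa k+k(k-1)}{2\lambda^2}=a_k^* .\qquad\square$$

## C UPPER BOUNDS AT AN EXACT VI FIT

**Lemma C.1 (Positive parts).** *Let $R\in L^2(Q)$ be symmetric-matrix-valued with mean zero. For $0\le\tau<1$,*

$$\|R_+\|_2^2\le\sum_{j\ge1}\frac{\|R_j\|_2^2}{1-(-\tau)^j}.$$

*Proof.* Put $F=R_+$. Both $F$ and $O_{-\tau}F$ are positive semidefinite, so

$$\sum_{j\ge0}(-\tau)^j\|F_j\|_2^2=\mathbb E\operatorname{tr}(F\,O_{-\tau}F)\ge0.$$

Hence $\sum_{j\ge1}(1-(-\tau)^j)\|F_j\|_2^2\le\|F\|_2^2$. Now apply weighted Cauchy–Schwarz to $\|F\|_2^2=\sum_{j\ge1}\mathbb E\operatorname{tr}(F_jR_j)$. □

*Proof of Theorem 4.3, upper bounds.* Keep $H_t$ and $S$ from Appendix B.2. For $j\ge1$,

$$G_j=(j+1)M_j,\qquad \|M_j\|_2^2=\frac{j+2}{j+1}V_{j+2}.$$

If $0<s\le r<1$, positivity of $H_t$ gives

$$S\succeq\int_0^rH_t\,dt-(r-s)H_r=sI-\sum_{j\ge1}r^j\big(s-j(r-s)\big)M_j .$$

Choose $r=r(s)$. Monotonicity of eigenvalues and Lemma C.1 bound $\|(sI-S)_+\|_2^2$. Substituting into the first integral in (11), and then into (3), gives

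$$J^*_0(U)\le\sum_{j\ge1}\gamma_jV_{j+2},\qquad
\gamma_j=\frac{j+2}{j+1}\left(\frac12+\frac{\omega_j}{1-(-\tau)^j}\right), \tag{12}$$

where

$$\omega_j=\int_0^1r^{2j}\big(1-j(r/s-1)\big)^2\,\frac{ds}s .$$

**General targets.** Take $\tau=1/2$. For $x\in(0,1)$, let $r=x^{1/4}$ and $s=r/(2-x)$. Then $s$ increases from $0$ to $1$, and

$$\omega_j=\int_0^1x^{j/2}\big(1-j(1-x)\big)^2\left(\frac1{4x}+\frac1{2-x}\right)dx .$$

The integrals $I_p=\int_0^1x^p(2-x)^{-1}dx$ satisfy $I_p=2I_{p-1}-1/p$ for $p>0$, with $I_0=\log2$ and $I_{-1/2}=\sqrt2\log(1+\sqrt2)$. Thus

$$\omega_1=\tfrac1{10}+I_{5/2}=8\sqrt2\log(1+\sqrt2)-\tfrac{289}{30},$$

$$\omega_2=\tfrac1{12}+4I_3-4I_2+I_1=18\log2-\tfrac{49}4 .$$

It follows that $\gamma_1=\frac34+\omega_1$ is the stated constant, and that $\gamma_2<1.07$.

For $j\ge3$, use $1/(2-x)\le1$ and

$$B(p,j):=\int_0^1x^{p-1}\big(1-j(1-x)\big)^2dx=\frac1p-\frac{2j}{p(p+1)}+\frac{2j^2}{p(p+1)(p+2)} .$$

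This gives

$$\omega_j\le\tfrac14B(\tfrac j2,j)+B(\tfrac j2+1,j)=\frac{25j^3-36j^2+44j+48}{2j(j+2)(j+4)(j+6)} .$$

The right side is below $0.281$ at $j=3$ and equals $0.325$ at $j=4$, so $\gamma_3,\gamma_4<1.02$. For $j\ge5$ it is at most $5/12$, since that inequality rearranges to

$$5j^2(j-9)^2+31j^2-24j-288\ge0.$$

Hence $\gamma_j\le\frac76(\frac12+\frac{64}{63}\cdot\frac5{12})<1.08$ for $j\ge5$. The largest coefficient in (12) is therefore $\gamma_1$.

**Even targets.** Only $j=2n$, $n\ge1$, occurs. Take $\tau=0$, $r=x^{1/4}$ and $s=2r/(3-x)$. Using $1/(3-x)\le1/2$,

$$\omega_{2n}\le\tfrac14B(n,n)+\tfrac12B(n+1,n)=\frac{n^2-n+2}{4n(n+1)(n+2)}+\frac{n^2-n+6}{2(n+1)(n+2)(n+3)} .$$

This is at most $\frac1{4(n+2)}+\frac1{2(n+3)}\le\frac5{24}$. Thus $\gamma_{2n}\le\frac43\cdot\frac{17}{24}=\frac{17}{18}$. □

## D LOWER BOUNDS AT AN EXACT VI FIT

Both examples have a corner. In each, replacing $g$ by $O_tg$, $0<t<1$, gives a smooth potential $U_t\in\mathcal C_0$ with bounded Hessian and no larger variance $V$.

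*Proof of the lower bound on $c_*$.* For the potential (6),

$$\mathbb EU'(Z)=0,\qquad\mathbb E[ZU'(Z)]=\beta\big(\tfrac12+\tfrac1\pi\big)=1 .$$

Therefore $g_1=g_2=0$, and

$$V=\mathrm{Var}_Q(U)-\tfrac12=\beta^2\Big[\tfrac38+\tfrac1\pi-\big(\tfrac14+\tfrac1\pi\big)^2\Big]-\tfrac12=\frac{3(\pi^2-8)}{4(\pi+2)^2}.$$

Let $\Phi$ be the standard normal distribution function. Define $S(z)=\beta$ for $z\ge0$ and $S(z)=2\beta e^{z^2/2}\Phi(z)$ for $z<0$. This function is positive and continuous, and $zS-S'=U'$ away from zero.

The increasing map $T(z)=\int_0^zdy/S(y)$ has at most quadratic growth. Integration by parts gives

$$\mathbb E[U'T]=\mathbb E[ST']=1=\mathbb E[ZU'].$$

Moreover,

$$\mathbb E\log T'=-\log\beta-\tfrac12\mathbb E[Z^2;Z<0]-\int_0^{1/2}\log(2p)\,dp=\tfrac14-\log\beta .$$

Since $U_t'\to U'$ in $L^2(Q)$, (5) gives $\liminf_{t\uparrow1}J_0^*(U_t)\ge\frac14-\log\beta$. Corollary 3.2, with constant weights and no remainder, yields $c_*\ge(\frac14-\log\beta)/V$. This is the stated bound. □

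*Proof of the lower bound on $c_{\rm even}$.* Let $m_d=\mathbb E|Z|$ and $U=d|z|/m_d$. Rotation invariance and $\mathbb E[Z\cdot\nabla U]=d$ give $g_1=g_2=0$. Stirling's formula gives $m_d^2=d-\frac12+\frac1{8d}+O(d^{-2})$. Hence

$$V=\frac{d^3}{m_d^2}-d^2-\frac d2\longrightarrow\frac18,$$

$$J=\log\frac{d!\,\pi^{d/2}(m_d/d)^d}{\Gamma(d/2+1)}+d-\frac d2\log(2\pi e)\longrightarrow\frac{\log2}2-\frac14 .$$

For each $d$, Fatou's lemma gives $\liminf_{t\uparrow1}J(U_t)\ge J(U)$, and $U_t$ is even. Letting $d\to\infty$ proves $c_{\rm even}\ge4\log2-2$. □
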